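\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{informal}{Theorem \ref{thm:main} (informal)}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\XC}{XC}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Bal}{Bal}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sc}{S^{\mathsf c}}
\setlist[enumerate]{label=(\roman*)}

\title{Detection limits for graph cuts on discretized grids}
\author{Claude}
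\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced graph cuts of a binned sample have been proposed as a way of telling a clustered distribution from a uniform one. We ask how many observations this task requires, and determine the answer up to a constant factor. On a planar grid of $m$ cells with probabilities of order $1/m$, detecting a relative deviation $\eps$ of Ratio Cut, Normalized Cut or Cheeger Cut from its value under uniformity takes of order $m/(\eps\sqrt{\log m})$ observations. This holds for constant as well as for polynomially small $\eps$. For constant $\eps$, a change of the cut is therefore detectable while almost all cells are empty. At that sample size the empirical cut is zero, every test that ignores the positions of the cells is powerless, and no method can reliably find a partition that exhibits the change. The optimal test runs in nearly linear time and computes no cut. The lower bound hides a shallow valley along a random curve whose slopes form a branching random walk.
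\end{abstract}

\section{Introduction}

Balanced graph cuts are a standard measure of how well data split into two groups. Ratio Cut (RCut; \citealp{HK}), Normalized Cut (NCut; \citealp{SM}) and Cheeger Cut (CCut; \citealp{Ch}) all divide the weight of the edges between two sets by a measure of their sizes, and a small optimal value is taken as evidence of clusters.

Most statistical work on these cuts concerns neighbourhood graphs of point clouds, for which consistency \citep{APP,GT16,MP} and rates of convergence \citep{GT22} are known. \citet{LMS} instead bin the $n$ observations into $m$ cells and weight the edge between two neighbouring cells by the product of their frequencies. For fixed $m$ they derive the limiting distribution of the optimal cut value. In their Section~5.4 they use it to test for cluster structure on a square grid: uniformity is rejected when the empirical cut is too far from the cut of the uniform distribution.

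This test raises a question that, as far as we know, has not been asked: \emph{how many observations does any procedure need in order to notice that the cut value has changed?} The cut reacts to a thin valley that involves only about $\sqrt m$ cells, and there are exponentially many curves along which the valley may run. Since the edge weights have to be estimated from the cell counts, one might expect that at least a constant number of observations per cell is needed. We show that fewer suffice, and we find the exact order.

Two lines of earlier work are related. The first is distribution testing. Tests of uniformity based on collisions or on the $\chi^2$ statistic \citep{Pa,ADK} are optimal for separation in total variation, and there are refinements for unions of intervals and for histograms \citep{DKN,DKP}. These notions of separation do not use the fact that the perturbed cells lie along a curve. Testers for the clusterability of a graph, such as that of \citet{CK}, can query the edges, whereas here the edge weights are unknown.

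The second and closer line is the detection of a path of mean $\mu$ in an $L\times L$ field of standard Gaussian noise. For directed paths with a known starting point, \citet{ACHZ} showed that detection is possible if $\mu\sqrt{\log L}\to\infty$ and impossible if $\mu\log L\sqrt{\log\log L}\to0$. \citet{CZ} obtained detection for $\mu\ge C/\sqrt{\log L}$ with an unknown starting point, by iterating a quadratic statistic that goes back to \citet{La}. We use ideas from both papers, as detailed below. Their theorems do not settle our question. The two bounds do not match, and they assume a signal that is constant on a path and zero elsewhere, while we only know the value of the cut.

\subsection{Informal statement of the main theorem}

For a graph $\G$ with nodes $V$ and weights $w_{ij}$, the balanced graph cuts are
\[
\XC(\G):=\min_{\emptyset\ne S\subsetneq V}\XC_S(\G),\qquad
\XC_S(\G):=\frac{\sum_{i\in S,\,j\in\Sc}w_{ij}}{\Bal(S,\Sc)},
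\]
with the balancing terms of Table~\ref{tab}. Partitions with $\Bal(S,\Sc)=0$ are left out of the minimum.

\begin{table}[ht]
\centering
\caption{The balancing terms, with $\vol(S)=\sum_{i\in S}\sum_{j\in V}w_{ij}$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Cut & RCut & NCut & CCut\\
\midrule
$\Bal(S,\Sc)$ & $|S||\Sc|$ & $\vol(S)\vol(\Sc)$ & $\min\{\vol(S),\vol(\Sc)\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{informal}
Consider distributions on a square grid of $m$ cells whose cell probabilities lie within a constant factor of $1/m$. The number of observations that is necessary and sufficient to distinguish the uniform distribution from all those whose cut value differs from the uniform one by a fraction $\eps$ is of order
\[
\frac{m}{\eps\sqrt{\log m}}.
\]
\end{informal}

The two unusual features of this rate have a simple explanation. A valley of relative depth $\eps$ lowers the cut only if its average slope against a grid axis is $O(\eps)$. It must therefore contain straight stretches of length $1/\eps$, over which counts can be pooled. This gives $1/\eps$ in place of the customary $1/\eps^2$. Further, a curve in the plane carries about the same amount of information at each of $\log m$ length scales. Since a ridge next to the valley can cancel its mass, this information is of second order in the counts, and the gain is $\sqrt{\log m}$.

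The proof has three ingredients.
\begin{enumerate}[label=(\alph*)]
\item A geometric lemma converts any change of the cut value into a nonnegative signal of large average on a connected set (Lemma~\ref{lem:geom}).
\item For the lower bound we construct a random curve of length $O(N)$ whose number of intersections with an independent copy has exponential moments at scale $\log N$ (Lemma~\ref{lem:curve}). The unpredictable paths of \citet{BPP} and \citet{HM}, as used by \citet{ACHZ}, give the scale $(\log N)^2$. Our curves have unbounded slopes. A cut tolerates this, but we make no claim about the directed paths of those papers.
\item For the upper bound we iterate quadratic forms as \citet{CZ} do. Their variance computation under the alternative is replaced by a small-ball inequality for multilinear forms (Lemma~\ref{lem:small}), which allows arbitrary nonnegative means on and off the curve.
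\end{enumerate}

\subsection{Outline}

Section~\ref{sec:model} sets up the testing problem. Section~\ref{sec:main} states the main theorem and describes the test. Section~\ref{sec:ext} compares the optimal sample size with what is needed by the empirical cut, by standard uniformity tests, and for finding a partition. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Modelling and assumptions}\label{sec:model}

Let $V=\{1,\dots,L\}^2$ and $m=L^2$, and write $i\sim j$ if the cells $i$ and $j$ share a side. As in \citet{LMS}, a probability vector $p$ on $V$ defines the graph $\G_p$ with weights $w_{ij}=p_ip_j\mathbf 1_{i\sim j}$. The uniform vector is denoted by $u$. Throughout, $\XC$ is any one of RCut, NCut and CCut. We fix $\kappa>1$ and $\gamma\in(0,1)$ and assume the following.
\begin{enumerate}[label=(M\arabic*)]
\item We observe the cell counts $Y\sim\mathrm{Mult}(n,p)$ of $n$ independent observations.
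\item The vector $p$ belongs to $\mathcal P:=\{p:\kappa^{-1}\le mp_i\le\kappa\text{ for all }i\in V\}$.
\item The separation $\eps$ satisfies $L^{\gamma-1}\le\eps\le\min\{1/100,\,(1-\kappa^{-1})/4\}$.
\end{enumerate}
Assumption (M2) holds when a density on the unit square that is bounded above and below is binned. No smoothness is required. Some lower bound on $p$ is needed to exclude trivial cuts, since a single cell of probability zero makes RCut vanish. By (M3), $\eps$ is polynomially larger than $1/L$, which is the share of one edge in a straight cut.

\begin{definition}
We test $H_0:p=u$ against $H_1:p\in\mathcal A$, where
\[
\mathcal A:=\bigl\{p\in\mathcal P:|\XC(\G_p)-\XC(\G_u)|\ge\eps\XC(\G_u)\bigr\}.
\]
The \emph{risk} of a possibly randomized test $\varphi$ is $r(\varphi):=\E_u\varphi+\sup_{p\in\mathcal A}\E_p(1-\varphi)$.
\end{definition}

\citet{LMS} write the null hypothesis as equality of the two cut values and calibrate their test under $p=u$. We take the latter as the null hypothesis. All limits are for $L\to\infty$, where $n$ and $\eps$ may depend on $L$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\gamma$ and may change from line to line.

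\section{Main results}\label{sec:main}

\subsection{The detection limit for graph cuts}

\begin{theorem}\label{thm:main}
Assume (M1)--(M3) and put $n_*:=m/(\eps\sqrt{\log m})$. There is a constant $C=C(\kappa,\gamma)$ with the following properties.
\begin{enumerate}
\item For all sufficiently large $L$, every test $\varphi$ satisfies $r(\varphi)\ge1-Cn/n_*$.
\item If $n\ge Cn_*$, the test $\varphi_*$ of Definition~\ref{def:test} satisfies $r(\varphi_*)\to0$.
\end{enumerate}
\end{theorem}

The test $\varphi_*$ is the same for the three cuts and does not depend on $\eps$ or $\kappa$.

\subsection{A multiscale test}

Put $q:=\lceil\log m\rceil$ and $\lambda:=n/(2m)$. Draw $n'\sim\mathrm{Poi}(n/2)$, accept $H_0$ if $n'>n$, and otherwise keep $n'$ of the observations at random. As $\P(n'>n)\le2/n$, we may treat the resulting counts $Z_i$ as independent $\mathrm{Poi}(\lambda mp_i)$ variables. For a vector $x$ and a set $J$ we write $x(J):=\sum_{i\in J}x_i$. Let
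\[
U_J:=\bigl(Z(J)-\lambda|J|\bigr)^2-Z(J)\quad\text{for }J\subseteq V,\qquad T_*:=\frac1{\lambda L}\sum_{i\in V}U_{\{i\}}.
\]

We first pool along rows. For a power of two $W\le L$, cut each row from the left into \emph{rods} of $W$ cells, the last of which may be shorter. The $x$-th rod of row $y$ is identified with the point $(x,y)\in\Z^2$. For $0\le l\le\log_2W$, cut a rod $v$ in the same way into intervals of $2^{-l}W$ cells, and call this partition $\mathcal D_l(v)$. With independent standard normal variables $\xi_v$, define
\begin{equation}\label{eq:T}
T_v:=\frac1{\lambda W}\sum_{l}(l+1)^2\sum_{J\in\mathcal D_l(v)}U_J,\qquad F_v:=T_v+(1+|T_v|)\xi_v,
\end{equation}
and put $F_v:=0$ at all other points of $\Z^2$. The statistic $U_J$ is the debiased $\chi^2$ term of \citet{ADK}, and combining dyadic scales in order to control intervals follows \citet{DKN}. The added noise keeps polynomials in the $F_v$ from being small by accident.

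Next we combine the rods. Let $d$ be the integer with $\log q\le2^d<2\log q$, and let $k_0$ be the largest power of two not exceeding $(\gamma/4)\log_2L$. For $0\le j\le d$ put
\[
k_j:=2^{-j}k_0,\qquad R_j:=4^{k_j},\qquad r_0:=1,\qquad r_{j+1}:=r_jR_j.
\]
For large $L$ these are positive integers, and
\begin{equation}\label{eq:scales}
k_d\ge cq/\log q,\qquad r_{d+1}\le L^\gamma.
\end{equation}
A \emph{block of level $j$} is a dyadic square of side $r_j$ in $\Z^2$. Each block of level $j<d$ receives an independent fair colour $+$ or $-$, as in colour coding \citep{AYZ}. For $j<d$ and a block $B$ of level $j+1$, define recursively
\begin{equation}\label{eq:F}
F_B:=\frac1{R_j\sqrt{k_j}}\sum_{k=k_j+1}^{2k_j}2^{-k}\sum_{Q}F(Q^+)F(Q^-).
\end{equation}
Here $Q$ runs over the dyadic squares of side $2^kr_j$ in $B$, which we call \emph{windows}, and $F(Q^\pm)$ is the sum of $F_b$ over the blocks $b\subseteq Q$ of level $j$ and colour $\pm$. For a block $B$ of level $d+1$, put $F_B:=R_d^{-1}\sum_bF_b$, summing over the blocks $b\subseteq B$ of level $d$. We say that there is an \emph{alarm} if, for some block $B$,
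\[
|F_B|>\begin{cases}M:=\exp\bigl((\log q)^3\bigr)&\text{and $B$ has level at most $d$, or}\\
\tau:=q^2\,200^{2^d}&\text{and $B$ has level $d+1$.}\end{cases}
\]

\begin{definition}\label{def:test}
Carry out this construction for every power of two $W\le L$, both for the grid and for its transpose. The test $\varphi_*$ rejects if $T_*>q$ or if there is an alarm in one of these runs.
\end{definition}

All sums in one run can be accumulated along binary trees and quadtrees. The test thus takes $O(n+m\log m)$ arithmetic operations.

\section{Extensions and variations}\label{sec:ext}

\subsection{The empirical cut and standard uniformity tests}

The empirical graph of \citet{LMS} is $\G_n:=\G_{Y/n}$. We call a test \emph{symmetric} if it is invariant under permutations of the counts $(Y_i)_{i\in V}$. Examples are Pearson's test, the likelihood ratio test for uniformity and all collision tests.

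\begin{theorem}\label{thm:others}
Under (M1)--(M3), we have $\liminf r(\varphi)\ge1$ in each of the following cases.
\begin{enumerate}
\item The test $\varphi$ depends on the data only through $\XC(\G_n)$, and $n\le m\log m/(48\kappa)$.
\item The test $\varphi$ is symmetric, and $n=o(m/\eps^2)$.
\end{enumerate}
\end{theorem}

For fixed $\eps$, the empirical cut therefore needs at least of order $(\log m)^{3/2}$ times the optimal sample size, however it is calibrated. Symmetric tests lose at least a factor of order $\sqrt{\log m}/\eps$.

\subsection{Finding the partition}

One might hope that a rejection comes with a partition of small cut value. At the optimal sample size it cannot.

\begin{theorem}\label{thm:find}
Assume (M1)--(M3) and $n=o(m/\eps)$. For every data-dependent partition $\widehat S$ there are $p=p_L\in\mathcal P$ with $\XC(\G_p)\le(1-\eps)\XC(\G_u)$ and
\[
\P_p\bigl(\XC_{\widehat S}(\G_p)\le(1-\eps/2)\XC(\G_u)\bigr)\to0.
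\]
\end{theorem}

\section{Conclusion and discussion}\label{sec:disc}

We have determined, up to constants, the sample size at which a change of RCut, NCut or CCut on a planar grid becomes detectable. It is of smaller order than the sample size needed to find a partition that realizes the change.

The thresholds of $\varphi_*$ were chosen for the proof and are very conservative. Since the null hypothesis is simple, they can be replaced by Monte Carlo quantiles, but we have not studied finite-sample performance. The upper bound uses that $p$ is exactly uniform under $H_0$, and does not extend to the composite hypothesis $\XC(\G_p)=\XC(\G_u)$ as it stands. It also uses that optimal cuts of the nearest-neighbour grid are curves. Larger neighbourhoods, higher dimensions, separations below the range (M3) and the sharp constant are not covered by our results.

\appendix
\section{Appendix}

Section~\ref{a:geom} contains the deterministic facts about cuts. The lower bound is proved in Sections~\ref{a:curve} and~\ref{a:lower}, the upper bound in Sections~\ref{a:multi} and~\ref{a:upper}, and the remaining theorems in Section~\ref{a:ext}. We always assume that $L$ is sufficiently large, and we use without comment that $\eps L\ge L^\gamma\to\infty$.

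\subsection{Geometry of cuts on the grid}\label{a:geom}

For $p\in\mathcal P$ write $f:=mp$, $g:=f-1$ and $\eta:=1/L+\|g\|_1/m$. Let $\partial S$ be the set of edges between $S$ and $\Sc$, and put
\[
\cut_f(S):=\sum_{\{i,j\}\in\partial S}f_if_j,\qquad \nu_f(S):=\frac1{4m}\sum_{i\in S}\sum_{j\sim i}f_if_j,\qquad s:=\frac{\min\{|S|,|\Sc|\}}m.
\]
Define $b_f(S)$ as $4s(1-s)$ for RCut, as $4\nu_f(S)\nu_f(\Sc)$ for NCut and as $2\min\{\nu_f(S),\nu_f(\Sc)\}$ for CCut. Then $\XC_S(\G_p)$ equals
\[
\Phi_f(S):=\cut_f(S)/b_f(S)
\]
up to a factor that depends only on $m$ and the type of cut. Let $\Phi_f:=\min_S\Phi_f(S)$, and write $\Phi_1$ for its value at $p=u$. Put $\beta(S):=4s(1-s)$ for RCut and NCut, and $\beta(S):=2s$ for CCut. In all cases $2s\le\beta(S)\le4s(1-s)\le1$. Finally, $S_0$ denotes the union of the lowest $\lfloor L/2\rfloor$ rows.

The first lemma collects standard facts. Part (ii) is a form of the edge-isoperimetric inequality for the grid \citep{BL}.

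\begin{lemma}\label{lem:basic}
Let $p\in\mathcal P$ and $\emptyset\ne S\subsetneq V$.
\begin{enumerate}
\item $|b_f(S)-\beta(S)|\le C\eta$.
\item Every column meets both $S$ and $\Sc$, or every row does, or $L\beta(S)\le0.8\,|\partial S|$. In particular, $L\beta(S)\le|\partial S|$.
\item If $\Phi_f(S)\le2L$, then $cL\le|\partial S|\le CL$ and $b_f(S)\le(1+C\eta)\beta(S)$.
\item $|\Phi_1-L|\le C$.
\item The minimum $\Phi_f$ is attained by a set $S$ such that $S$ and $\Sc$ induce connected subgraphs.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $|f_if_j-1|\le\kappa(|g_i|+|g_j|)$, and only cells at the border have fewer than four neighbours. Hence $|\nu_f(S)-|S|/m|\le C\eta$, and likewise for $\Sc$.

(ii) Suppose that $a$ columns and $a'$ rows meet both sets, so that $|\partial S|\ge a+a'$. If $a,a'<L$, then one of the sets, say $\Sc$, contains a full row and a full column. Every cell of $S$ then lies in one of the $a$ columns and in one of the $a'$ rows. Thus $sm\le aa'\le|\partial S|^2/4$, and
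\[
L\beta(S)\le2\sqrt s\,(1-s)|\partial S|\le\tfrac4{3\sqrt3}|\partial S|\le0.8\,|\partial S|.
\]

(iii) The proof of (ii) shows that always $|\partial S|\ge L\sqrt s$. By (M2), $b_f(S)\le Cs$. Hence $L\sqrt s\le|\partial S|\le2\kappa^2Lb_f(S)\le CLs$. This gives $s\ge c$, and the claims follow with (i).

(iv) By (i), $\Phi_1\le\Phi_1(S_0)\le L+C$. Parts (ii) and (iii), applied to a minimizer, give $\Phi_1\ge L-C$.

(v) Take a minimizer with $|\partial S|$ minimal, and let $S_1,\dots,S_k$ be its components. The term $b_f$ is a nonnegative concave function of an additive set function, so it is subadditive on disjoint sets. Therefore
\[
\cut_f(S)=\sum_l\cut_f(S_l)\ge\Phi_f\sum_lb_f(S_l)\ge\Phi_fb_f(S)=\cut_f(S).
\]
So every $S_l$ is a minimizer, which forces $k=1$. The same applies to $\Sc$.
\end{proof}

For a rod $v$ put
\[
\|g\|_v^2:=\sum_l(l+1)^2\sum_{J\in\mathcal D_l(v)}g(J)^2.
\]
An interval in $v$ is a disjoint union of members of the $\mathcal D_l(v)$, with at most two for each $l$. By the Cauchy--Schwarz inequality, disjoint intervals $I_1,\dots,I_k\subseteq v$ thus satisfy
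\begin{equation}\label{eq:rod}
\sum_{a=1}^k|g(I_a)|\le2\sqrt k\,\|g\|_v.\qquad\text{Moreover,}\quad\sum_{i\in v}g_i^2\le\|g\|_v^2.
\end{equation}
From now on, a subset of $\Z^2$ is called \emph{connected} if it is connected by horizontal, vertical and diagonal unit steps.

\begin{lemma}\label{lem:geom}
There is $c_0=c_0(\kappa,\gamma)>0$ with the following property. Let $p\in\mathcal A$ and $\|g\|_1\le c_0\eps m$. Then, possibly after transposing the grid, there are a power of two $W\le2/\eps$, a number $N\ge\eps L$ and a connected set $\Gamma$ of rods such that
\[
|\Gamma|\le N\qquad\text{and}\qquad\sum_{v\in\Gamma}\|g\|_v^2\ge cN.
\]
\end{lemma}

\begin{proof}
Regard the cells as unit squares, and an edge as the common side of its two cells. If $S$ and $\Sc$ induce connected subgraphs, then by planar duality $\partial S$ is a simple lattice curve, which is either closed or has both ends on the border. Let $e_1$ and $e_2$ be the numbers of its horizontal and vertical unit segments. We first show that, possibly after transposing, there is such a set with
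\begin{equation}\label{eq:deficit}
|\partial S|\le CL\qquad\text{and}\qquad\Delta:=\bigl|\cut_f(S)-|\partial S|\bigr|\ge c(e_2+\eps L).
\end{equation}
We have $\eta\le2c_0\eps$, and we take $c_0$ small.

If $\Phi_f\ge(1+\eps)\Phi_1$, take $S=S_0$, for which $|\partial S|=L$ and $e_2=0$. By Lemma~\ref{lem:basic},
\[
\cut_f(S_0)\ge(1+\eps)(L-C)(1-C\eta)\ge(1+\eps/2)L,
\]
which gives \eqref{eq:deficit}. If $\Phi_f\le(1-\eps)\Phi_1$, take $S$ from Lemma~\ref{lem:basic}(v). Then $cL\le|\partial S|\le CL$ and
\[
\cut_f(S)\le(1-\eps)(L+C)(1+C\eta)\beta(S)\le(1-\eps/2)L\beta(S).
\]
If every column meets both sets, then $e_1\ge L$ and so $\Delta\ge e_2+\eps L/2$. If every row does, we transpose. In the remaining case of Lemma~\ref{lem:basic}(ii), $\Delta\ge0.2\,|\partial S|\ge c(e_2+L)$. This proves \eqref{eq:deficit}.

Put $N':=e_2+\eps L$, and let $W\ge1$ be the smallest power of two with $W\ge L/N'$. Then $W\le2/\eps$. Divide the curve into \emph{pieces} as follows. Each vertical unit segment is a piece, and each of the at most $e_2+1$ maximal horizontal runs is cut at the ends of the rods. The number of pieces is
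\[
P\le e_2+e_1/W+2(e_2+1)\le CN'.
\]
Each piece has two \emph{sides}: the cells directly above and below it, or the cells to its left and right. Every side is an interval within one rod, and sides of the same one of these four kinds are disjoint.

Let $\Gamma$ be the set of rods that contain a side, so that $|\Gamma|\le2P$. The cells adjacent to two consecutive segments of the curve have a corner in common, so $\Gamma$ is connected. Put $E:=\sum_{v\in\Gamma}\|g\|_v^2$. From $f_if_j-1=g_i+g_j+g_ig_j$, \eqref{eq:rod} and the Cauchy--Schwarz inequality we obtain
\[
cN'\le\Delta\le\sum_{\text{sides }I}|g(I)|+2\sum_{v\in\Gamma}\sum_{i\in v}g_i^2\le8\sqrt{PE}+2E.
\]
Since $P\le CN'$, this implies $E\ge cN'$. Take $N:=\max\{N',2P\}$.
\end{proof}

\subsection{A random curve with few intersections}\label{a:curve}

In this section, intervals are sets of consecutive integers. Let $N=2^{K-1}$, and attach independent standard normal variables $\zeta_J$ to the dyadic intervals $J\subseteq(0,N]$ of the $K$ lengths $1,2,\dots,N$. Define
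\begin{equation}\label{eq:H}
H(x):=K^{-1/2}\sum_J\zeta_J\,|J\cap(0,x]|,\qquad x=0,\dots,N.
\end{equation}
Each increment $H(x)-H(x-1)$ is standard normal. The next proof uses local nondeterminism \citep{Be}, with the increments revealed in order of decreasing length.

\begin{lemma}\label{lem:curve}
Let $H'$ be an independent copy of $H$, and let $\mathcal I$ be the number of $x\in(0,N]$ with $|H(x)-H'(x)|<1$. There is an absolute constant $C_0$ such that $\E\binom{\mathcal I}k\le(C_0K)^k$ for all $k\ge1$. Consequently,
\[
\E(1+y)^{\mathcal I}\le1+2C_0Ky\qquad\text{for }0\le y\le1/(2C_0K).
\]
\end{lemma}

\begin{proof}
Fix $0=x_0<x_1<\dots<x_k\le N$. Put $I_a:=(x_{a-1},x_a]$, $l_a:=|I_a|$ and $H_a:=H(x_a)-H(x_{a-1})$. Order the intervals by decreasing length, breaking ties from left to right. Let $\sigma_a^2$ be the conditional variance of $H_a$ given the increments over all earlier intervals. Since $H-H'$ has the law of $\sqrt2H$, successive conditioning gives
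\begin{equation}\label{eq:kpoint}
\P\bigl(|H(x_a)-H'(x_a)|<1\text{ for all }a\bigr)\le\P\bigl(|H_a|<2\text{ for all }a\bigr)\le\prod_{a=1}^k\frac2{\sigma_a}.
\end{equation}

Call the nearest earlier interval on each side of $I_a$, if there is one, a \emph{guard} of $I_a$. The \emph{parent} of $I_a$ is its guard that comes latest in the order. Let $\rho_a$ be the length of the parent, with $\rho_a:=N$ for the first interval. Then $l_a\le\rho_a$, and each guard has length at least $\rho_a$. The parent relation is that of the binary search tree obtained by inserting the keys $1,\dots,k$ in our order. So it is one of at most $4^k$ trees. We claim that
\begin{equation}\label{eq:lnd}
\sigma_a^2\ge\frac{(t+1)\,l_a^2}{16\cdot129\,K},\qquad\text{where }t:=\lfloor\log_2(\rho_a/l_a)\rfloor.
\end{equation}

Note that $\sqrt K\sigma_a$ is the Euclidean distance of the vector $(|J\cap I_a|)_J$ from the span of the corresponding vectors of the earlier intervals. Hence, if $\phi=\sum_Jc_J\mathbf 1_J$ sums to zero over every earlier interval, then
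\[
K\sigma_a^2\ge\phi(I_a)^2\Big/\sum_Jc_J^2.
\]
Every interval contains a dyadic interval of at least a quarter of its length. Choose such a $J_0\subseteq I_a$, and let $J_0\subset J_1\subset\dots\subset J_t$ be its successive dyadic ancestors. They exist because $2^t|J_0|\le\rho_a\le N$. The function $\phi_0:=\sum_{i=0}^t\mathbf 1_{J_i}$ has $\phi_0(I_a)\ge(t+1)l_a/4$ and total sum at most $2\rho_a$. Its support $J_t$ meets $I_a$ and has length at most $\rho_a$, so it meets no earlier interval other than the guards. In each guard choose a dyadic interval $J'$ with $|J'|\ge\rho_a/4$, and subtract from $\phi_0$ the multiple of $\mathbf 1_{J'}$ that makes the sum over this guard zero. The multiple is at most $8$. The resulting $\phi$ has $\phi(I_a)=\phi_0(I_a)$ and $\sum_Jc_J^2\le t+129\le129(t+1)$. This proves \eqref{eq:lnd}.

Now $\E\binom{\mathcal I}k$ is the sum of the left side of \eqref{eq:kpoint} over all $(l_1,\dots,l_k)$. For each fixed tree we sum over the lengths from the leaves to the root, keeping only the constraints $l_a\le\rho_a$. By \eqref{eq:lnd}, each node contributes a factor of at most
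\[
\max_{\rho\le N}\sum_{l=1}^{\rho}\frac{C\sqrt K}{l\sqrt{1+\lfloor\log_2(\rho/l)\rfloor}}\le C\sqrt K\sum_{t=0}^{K-1}\frac1{\sqrt{t+1}}\le CK,
\]
with absolute constants. Summing over the trees proves the first claim. The second follows from $(1+y)^{\mathcal I}=\sum_ky^k\binom{\mathcal I}k$.
\end{proof}

\subsection{Proof of the lower bound}\label{a:lower}

We use the second moment method with random signs, as in \citet{Pa}. Let $p=(1+g)/m$ be drawn from a prior, and let $g'$ be an independent copy of $g$. The $\chi^2$ divergence of the resulting mixture from $\P_u$ satisfies
\begin{equation}\label{eq:chi}
\chi^2=\E\bigl(1+\langle g,g'\rangle/m\bigr)^n-1\le\E\exp\bigl(n\langle g,g'\rangle/m\bigr)-1.
\end{equation}
For every test, the type I error and the average type II error sum to at least $1-\sqrt{\chi^2}/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $A_0$ be a large constant, let $N=2^{K-1}$ be the largest power of two not exceeding $\eps L/A_0$, and put $W:=\lfloor L/N\rfloor$ and $\delta:=4\eps$. Then
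\[
L/2\le NW\le L,\qquad W\le2A_0/\eps,\qquad K\le\log m.
\]
The \emph{tile} $(x,z)$ consists of the cells in the columns $(x-1)W+1,\dots,xW$ and the rows $\lfloor L/2\rfloor+4z+1,\dots,\lfloor L/2\rfloor+4z+4$. Let $\psi_{x,z}$ be $1$ on its upper two rows, $-1$ on its lower two rows and $0$ elsewhere. For signs $\omega\in\{-1,1\}^N$ and an integer sequence $h$ with
\begin{equation}\label{eq:tv}
h(0)=0,\qquad\sum_{x=1}^N|h(x)-h(x-1)|\le3N,
\end{equation}
define
\begin{equation}\label{eq:prior}
g:=\delta\sum_{x=1}^N\omega_x\psi_{x,h(x)},\qquad p:=(1+g)/m.
\end{equation}
These tiles lie within $16N$ rows of row $\lfloor L/2\rfloor$, and hence inside the grid. By (M3), $p\in\mathcal P$. Also $\eta\le5/L$.

\emph{Step 1: the cut value is small.} Let $S$ be the set of cells below the curve that passes between the two lowered rows of each tile, moves vertically between consecutive tiles, and continues horizontally after the last one. Of its $L$ horizontal segments, at least $L/2$ have weight $f_if_j=(1-\delta)^2\le1-\delta$, and the others have weight $1$. There are at most $14N$ vertical segments, each of weight at most $4$. Hence $\cut_f(S)\le(1-2\eps)L+56N$. Moreover $s\ge1/2-17N/L$, so $b_f(S)\ge1-CN/L$ by Lemma~\ref{lem:basic}(i). With $C$ independent of $A_0$, and $A_0$ large enough, it follows from Lemma~\ref{lem:basic}(iv) that
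\begin{equation}\label{eq:inA}
\Phi_f\le(1-2\eps)L+CN\le(1-3\eps/2)L\le(1-\eps)\Phi_1.
\end{equation}
In particular, $p\in\mathcal A$.

\emph{Step 2: the mixture is close to the null.} Take $\omega$ uniform and, independently, $h:=\lfloor H\rfloor$, where $H$ is the process \eqref{eq:H} conditioned on $\sum_x|H(x)-H(x-1)|\le2N$. This event implies \eqref{eq:tv}, and it has probability at least $1/2$ by Markov's inequality. For two independent draws,
\[
\frac nm\langle g,g'\rangle=t\sum_{x\ge1:\,h(x)=h'(x)}\omega_x\omega_x',\qquad t:=\frac{4W\delta^2n}m\le\frac{128A_0}{\sqrt{\log m}}\,\frac n{n_*}.
\]
The sum has at most $\mathcal I$ terms. We average over the signs in \eqref{eq:chi} and remove the conditioning at the cost of a factor $4$. If $n/n_*$ is below a small constant, then $\cosh t-1\le t^2\le1/(2C_0K)$, and Lemma~\ref{lem:curve} yields
\[
\chi^2\le4\,\E\bigl[(\cosh t)^{\mathcal I}-1\bigr]\le8C_0Kt^2\le C(n/n_*)^2.
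\]
This proves the claim for small $n/n_*$. For the remaining $n$ it is trivial once $C$ is large enough.
\end{proof}

\subsection{Analysis of the multiscale statistic}\label{a:multi}

In this section, $(T_v)$ is an arbitrary family of independent random variables indexed by at most $m$ points of $\Z^2$. The variables $F_v$ and $F_B$ and the alarm are built from it as in Section~\ref{sec:main}. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

\begin{lemma}\label{lem:null}
If $\E T_v=0$, $\|T_v\|_2\le99$ and $\|T_v\|_q\le Cq^6$ for all $v$, then the probability of an alarm is at most $1/m$.
\end{lemma}

\begin{proof}
We use two inequalities for independent centred variables $X_b$ and $q\ge2$:
\begin{align}
\Bigl\|\sum X_b\Bigr\|_q&\le2\sqrt q\,\Bigl(\sum\|X_b\|_q^2\Bigr)^{1/2},\label{eq:MZ}\\
\Bigl\|\sum X_b\Bigr\|_q&\le Cq\Bigl[\Bigl(\sum\|X_b\|_2^2\Bigr)^{1/2}+\Bigl(\sum\|X_b\|_q^q\Bigr)^{1/q}\Bigr].\label{eq:Ros}
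\end{align}
The first follows from symmetrization and the inequalities of Khintchine and Minkowski. The second is Rosenthal's inequality, where $C$ is absolute \citep{JSZ}.

Condition on the colours. The variables $F_b$ of any one level are then independent and centred. Write \eqref{eq:F} as $F_B=\sum a_{bb'}F_bF_{b'}$, with $b$ of colour $+$ and $b'$ of colour $-$. If the smallest window that contains $b$ and $b'$ has side $2^kr_j$, then $0\le a_{bb'}\le2^{1-k}/(R_j\sqrt{k_j})$. There are at most $R_j^24^{k-1}$ such pairs for each of the $k_j$ values of $k$. Hence $\sum a_{bb'}^2\le1$.

Let $\alpha_j$ and $\alpha_j'$ be the largest values of $\|F_b\|_2$ and $\|F_b\|_q$ at level $j$. Then $\alpha_0\le200$ and $\alpha_0'\le Cq^7$. For $j<d$, orthogonality gives $\alpha_{j+1}\le\alpha_j^2$. Applying \eqref{eq:MZ} conditionally on the blocks of colour $-$, then Minkowski's inequality, and then \eqref{eq:MZ} again gives $\alpha'_{j+1}\le4q(\alpha_j')^2$. So for $j\le d$,
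\[
\alpha_j\le200^{2^d},\qquad\alpha'_j\le(Cq^8)^{2^d}\le\exp\bigl(C(\log q)^2\bigr)\le e^{-3}M.
\]
For a block $B$ of level $d+1$, \eqref{eq:Ros} and \eqref{eq:scales} give
\[
\|F_B\|_q\le Cq\bigl(\alpha_d+R_d^{2/q-1}\alpha_d'\bigr)\le Cq\,200^{2^d}\le e^{-3}\tau.
\]
By Markov's inequality, each block causes an alarm with probability at most $e^{-3q}\le m^{-3}$. At most $(d+2)m$ blocks contain an index point.
\end{proof}

Under the alternative we only use that, for some constant $K_0$,
\begin{equation}\label{eq:mv}
\theta_v:=\E T_v\ge0\qquad\text{and}\qquad\var T_v\le K_0(1+\theta_v)\qquad\text{for all }v.
\end{equation}

\begin{lemma}\label{lem:small}
Assume \eqref{eq:mv}. Split the indices into $D$ disjoint groups, and let $\Psi$ be a polynomial that is a linear form in each group when the other groups are held fixed. There is $C_1=C_1(K_0)\ge1$ such that, with $1/0=\infty$,
\[
\E\bigl|\Psi((F_v)_v)\bigr|^{-1/2}\le C_1^D\,\bigl|\Psi((\theta_v)_v)\bigr|^{-1/2}.
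\]
\end{lemma}

\begin{proof}
The groups are independent and can be integrated out one at a time. So it suffices to treat $\Psi=\sum a_vF_v$ with $y:=|\sum a_v\theta_v|>0$. In this proof, constants depend only on $K_0$. Put
\[
\sigma^2:=\sum a_v^2(1+\theta_v),\qquad\widehat\sigma^2:=\sum a_v^2(1+|T_v|)^2.
\]
For $\theta_v>1$, Chebyshev's inequality gives $\P(T_v<\theta_v/2)\le4K_0(1+\theta_v)/\theta_v^2$. Hence $\E[(1+\theta_v)/(1+|T_v|)^2]\le2+16K_0$ for all $v$. Convexity of $x\mapsto1/x$, with the weights $a_v^2(1+\theta_v)/\sigma^2$, now yields $\E(\sigma/\widehat\sigma)^2\le C$.

Given $(T_v)$, the variable $\Psi$ is normal with mean $\sum a_vT_v$ and variance $\widehat\sigma^2$. Therefore
\[
\E\bigl[|\Psi|^{-1/2}\bigm|(T_v)\bigr]\le C\max\Bigl\{\Bigl|\sum a_vT_v\Bigr|,\,\widehat\sigma\Bigr\}^{-1/2}.
\]
The event $\mathcal E:=\{|\sum a_vT_v|<y/2\}$ has probability at most $\min\{1,4K_0\sigma^2/y^2\}\le C\sigma/y$. By the Cauchy--Schwarz inequality,
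\[
\E|\Psi|^{-1/2}\le Cy^{-1/2}+C\bigl(\E[\widehat\sigma^{-1}]\,\P(\mathcal E)\bigr)^{1/2}\le Cy^{-1/2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:power}
Assume \eqref{eq:mv}. There is $A=A(K_0,\gamma)$ with the following property. If $N\ge L^\gamma$ and a connected set $\Gamma$ of index points satisfies
\[
|\Gamma|\le N\qquad\text{and}\qquad\sum_{v\in\Gamma}\theta_v\ge\frac{AN}{\sqrt{\log m}},
\]
then there is an alarm with probability $1-o(1)$, uniformly over all such families.
\end{proposition}

\begin{proof}
Let $\theta_B\ge0$ be the value of $F_B$ when every $F_v$ is replaced by $\theta_v$. It depends only on the colours of the levels below that of $B$.

\emph{Step 1: reduction to the means.} Fix the colours and a block $B$ of level $j$. Group its points according to the colours of the blocks of levels $0,\dots,\min\{j,d\}-1$ that contain them. By induction on \eqref{eq:F}, $F_B$ is a linear form in each of these at most $2^d$ groups. Lemma~\ref{lem:small} and Markov's inequality give, for $z>0$,
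\[
\P\bigl(|F_B|\le z\bigm|\text{colours}\bigr)\le C_1^{2^d}(z/\theta_B)^{1/2}.
\]
Put $A_1:=200e^5C_1^2$ and consider two events, which depend only on the colours:
\begin{enumerate}[label=(\alph*)]
\item some block $B$ of level at most $d$ has $\theta_B>M^2$;
\item some block $B$ of level $d+1$ has $\theta_B\ge A_1^{2^d}/(12q)$.
\end{enumerate}
The conditional probability of no alarm is at most $C_1^{2^d}M^{-1/2}$ on (a), and at most $(12q^3e^{-5\cdot2^d})^{1/2}$ on (b). Both bounds tend to zero, since $\log q\le2^d<2\log q$. It remains to show that (a) or (b) occurs with probability $1-o(1)$.

\emph{Step 2: the colours are balanced.} For a window $Q$ made of blocks of level $j$, let $\theta(Q)$ and $\theta(Q^\pm)$ be the corresponding sums of the $\theta_b$. Call $Q$ \emph{heavy} if it meets $\Gamma$ and $\theta(Q)\ge M^3$. Condition on the colours below level $j$, and suppose that $Q$ is heavy and that $\theta_b\le M^2$ for all blocks of level $j$. By Hoeffding's inequality,
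\begin{equation}\label{eq:bal}
\theta(Q)/4\le\theta(Q^+)\le3\theta(Q)/4
\end{equation}
fails with probability at most $2\exp(-\theta(Q)/(8M^2))\le2e^{-M/8}$. Over all levels, at most $mq$ windows meet $\Gamma$. So with probability $1-o(1)$, either (a) occurs or \eqref{eq:bal} holds for all heavy windows. We show that the latter implies (b).

\emph{Step 3: the signal is squared at each level.} For a power of two $r\le N$, the set $\Gamma$ meets at most $12N/r$ dyadic squares of side $r$. Indeed, a walk around a spanning tree of $\Gamma$ has at most $2N$ points. It splits into at most $3N/r$ stretches of at most $r$ points, each of which meets at most four squares. By \eqref{eq:scales}, this bound applies to all blocks and windows.

Put $N_j:=N/r_j$, and let $\mu_jN_j$ be the sum of $\theta_b$ over the blocks of level $j$ that meet $\Gamma$. Suppose that $j<d$ and $\mu_j\ge1/q$, and fix $k_j<k\le2k_j$. At most $12N_j2^{-k}$ windows of side $2^kr_j$ meet $\Gamma$, and their values $\theta(Q)$ sum to at least $\mu_jN_j$. By \eqref{eq:scales}, those that are not heavy contribute at most $12N_j2^{-k_d}M^3\le\mu_jN_j/2$. From \eqref{eq:bal} and the Cauchy--Schwarz inequality we get
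\[
\sum_{Q\text{ heavy of side }2^kr_j}\theta(Q^+)\theta(Q^-)\ge\frac3{16}\cdot\frac{(\mu_jN_j/2)^2}{12N_j2^{-k}}=\frac{2^k\mu_j^2N_j}{256}.
\]
Inserting this in \eqref{eq:F} gives $\mu_{j+1}\ge\sqrt{k_j}\,\mu_j^2/256$. As $k_{j+1}=k_j/2$ and $256\sqrt2<400$, the numbers $z_j:=\sqrt{k_j}\,\mu_j/400$ then satisfy $z_{j+1}\ge z_j^2$.

Since $k_0\ge c\log m$, we have $z_0\ge A_1$ if $A$ is large enough. Moreover, $z_j\ge1$ implies $\mu_j\ge1/q$. By induction, $z_d\ge A_1^{2^d}$, and hence $\mu_d\ge A_1^{2^d}/q$. Finally, $\mu_{d+1}\ge\mu_d$ by the definition of the last level, and at most $12N_{d+1}$ blocks of that level meet $\Gamma$. One of them has $\theta_B\ge\mu_d/12$, which is (b).
\end{proof}

\subsection{Proof of the upper bound}\label{a:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We may assume $n\ge2n_*$, so that $\lambda\ge\lambda\eps\ge q^{-1/2}$.

\emph{Moments.} Put $\Lambda_J:=\E Z(J)\le\kappa\lambda|J|$. Then
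\[
U_J=\bigl[(Z(J)-\Lambda_J)^2-Z(J)\bigr]+2\lambda g(J)\bigl(Z(J)-\Lambda_J\bigr)+\lambda^2g(J)^2.
\]
The first two terms are centred and uncorrelated, and the first has variance $2\Lambda_J^2$. Thus
\[
\E U_J=\lambda^2g(J)^2,\qquad\var U_J=2\Lambda_J^2+4\Lambda_J\lambda^2g(J)^2.
\]
For fixed $W$, the statistics $T_v$ in \eqref{eq:T} are independent with means $\theta_v=\lambda\|g\|_v^2/W$. The variance of $(\lambda W)^{-1}\sum_{J\in\mathcal D_l(v)}U_J$ is at most $2^{-l}(2\kappa^2+4\kappa\theta_v)$. Since $\sum_{l\ge0}(l+1)^22^{-l/2}<68$, we obtain
\begin{equation}\label{eq:varT}
\var T_v\le68^2(2\kappa^2+4\kappa\theta_v).
\end{equation}
So \eqref{eq:mv} holds with $K_0=K_0(\kappa)$. Likewise, $\E T_*=\lambda\sum_ig_i^2/L$ and $\var T_*\le2\kappa^2+4\kappa\,\E T_*$.

\emph{Type I error.} Let $p=u$. Then $\P_u(T_*>q)\le2/q^2$. Further, $\E T_v=0$, and \eqref{eq:varT} holds with $\kappa=1$, so that $\|T_v\|_2\le99$. By Bernstein's inequality, a $\mathrm{Poi}(\Lambda)$ variable $X$ satisfies $\|X-\Lambda\|_r\le C(\sqrt{r\Lambda}+r)$ for $r\ge1$. As $\lambda\ge1/q$, every $J\in\mathcal D_l(v)$ has
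\[
\|U_J\|_q\le C(q\lambda|J|+q^2)\le Cq^3\lambda W2^{-l}.
\]
Hence $\|T_v\|_q\le Cq^3\sum_{l\le\log_2W}(l+1)^2\le Cq^6$. There are at most $2q$ runs, so Lemma~\ref{lem:null} gives $\E_u\varphi_*\to0$.

\emph{Type II error.} Let $p\in\mathcal A$. If $\|g\|_1>c_0\eps m$, then $\sum_ig_i^2\ge c_0^2\eps^2m$ and
\[
\E T_*\ge c_0^2(\lambda\eps)(\eps L)\ge c_0^2q^{-1/2}L^\gamma.
\]
By Chebyshev's inequality, $T_*>q$ with probability $1-o(1)$. Otherwise Lemma~\ref{lem:geom} applies. Its rod length satisfies $W\le2/\eps\le L$, so it belongs to one of the runs. In that run,
\[
\sum_{v\in\Gamma}\theta_v=\frac\lambda W\sum_{v\in\Gamma}\|g\|_v^2\ge c\lambda\eps N=\frac c2\cdot\frac n{n_*}\cdot\frac N{\sqrt{\log m}},
\]
where $N\ge\max\{L^\gamma,|\Gamma|\}$. If $n/n_*$ exceeds a large enough constant, Proposition~\ref{prop:power} gives an alarm with probability $1-o(1)$. All bounds are uniform in $p\in\mathcal A$.
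\end{proof}

\subsection{Proofs for Section \ref{sec:ext}}\label{a:ext}

\begin{proof}[Proof of Theorem~\ref{thm:others}]
(i) For $n<m/\log m$ the claim follows from Theorem~\ref{thm:main}(i). For the other $n$ we show that $\XC(\G_n)=0$ with probability $1-o(1)$, uniformly in $p\in\mathcal P$. This implies the claim.

Place at least $m/20$ disjoint $4\times3$ rectangles in the grid. Call one \emph{isolated} if its two inner cells contain one observation each and its other ten cells are empty. If two rectangles are isolated, then the inner cells of one of them form a set with no outgoing weight and a positive balancing term. Hence $\XC(\G_n)=0$.

For a $\mathrm{Poi}(n)$ sample size, the rectangles are isolated independently, each with probability at least $(n/(\kappa m))^2e^{-12\kappa n/m}\ge m^{-1/2}$. So fewer than two are isolated with probability at most $2e^{-c\sqrt m}$. Conditioning the sample size to equal $n$ increases this probability by a factor of at most $3\sqrt n$.

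(ii) A vector $g$ from \eqref{eq:prior} has $k:=2NW\le2L$ entries equal to $\delta$, as many equal to $-\delta$, and zeros elsewhere. A symmetric test has the same power at every permutation of this alternative. Form $k$ groups, each consisting of $\lfloor m/(2k)\rfloor\ge L/8$ pairs of cells, with all pairs disjoint. Independently in each group, choose one pair uniformly and put $\delta$ and $-\delta$ on it in random order. This prior is supported on permutations of $g$, and \eqref{eq:chi} gives
\[
\chi^2\le\Bigl(1+\frac8L\bigl(\cosh(2\delta^2n/m)-1\bigr)\Bigr)^{2L}-1\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:find}]
Use \eqref{eq:prior} with $h=0$ and uniform signs $\omega$. By \eqref{eq:inA}, it suffices to show that the event $\mathcal E:=\{\Phi_f(\widehat S)\le(1-\eps/2)\Phi_1\}$ has probability $o(1)$ under this prior.

On $\mathcal E$, Lemma~\ref{lem:basic} and $\eta\le5/L$ give $|\partial\widehat S|\ge cL$ and $\cut_f(\widehat S)\le(1-\eps/3)|\partial\widehat S|$. Since $f_if_j\ge1+g_i+g_j-\delta^2$ and $\delta^2\le\eps/6$, it follows that on $\mathcal E$
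\[
\delta\sum_{x=1}^N\omega_xa_x\le-c\eps L,\qquad\text{where }a_x:=\sum_{\{i,j\}\in\partial\widehat S}\bigl(\psi_{x,0}(i)+\psi_{x,0}(j)\bigr).
\]
The numbers $a_x$ are functions of $\widehat S$, and $|a_x|\le16W$.

If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the two laws of the sample is at most $16\kappa W\delta^2n/m\le Cn\eps/m$. Flipping $\omega_x$ and using Pinsker's inequality, we obtain $|\E[\omega_x\omega_{x'}a_xa_{x'}]|\le CW^2\sqrt{n\eps/m}$ for $x\ne x'$. As $NW\le L$ and $N\to\infty$,
\[
\P(\mathcal E)\le\frac C{L^2}\,\E\Bigl(\sum_x\omega_xa_x\Bigr)^2\le C\Bigl(\frac1N+\sqrt{\frac{n\eps}m}\Bigr)\to0.\qedhere
\]
\end{proof}

\end{document}
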